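\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tU}{\tilde{U}}
\newcommand{\tN}{\tilde{N}}
\newcommand{\bX}{\mathbf{X}}

\title{The Minimum Transmission Power of Inhomogeneous Gaussian Sensor Networks at High Measurement SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uncoded transmission is known to be optimal for estimating a Gaussian source over a homogeneous Gaussian multiple access channel (MAC). Wei, Kannan, Iyengar and Rao asked what happens in inhomogeneous networks, in particular at high signal-to-measurement-noise ratio (SMNR). In this paper, we first show that for any fixed number of sensors and any fixed channel gains, the minimum total power becomes equivalent to that of fully cooperating sensors as all SMNRs grow, uniformly in the distortion. We then determine the relative excess over the cooperative power, for every feasible distortion and all SMNRs of at least one, up to factors depending only on the weakest sensor's share of the total gain. Both results assume one channel use per source sample. Suppose in addition that the noise variances vanish in fixed proportions, the distortion is a fixed multiple of its floor, and the gains are not proportional to the measurement precisions. Then the excess has exact order $\mathrm{SMNR}^{-1/2}$, whereas the uncoded, separate and joint schemes of Wei et al.\ all lose a constant factor, which can be arbitrarily large. Finally, we show that the cut-set bound remains asymptotically exact with unbounded gain ratios and with bandwidth expansion, provided that a single cut dominates and the distortion is a fixed multiple of its floor.
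\end{abstract}

\section{Introduction}

A wireless sensor network runs on limited energy, much of which is spent on reporting measurements to a fusion center. It is therefore natural to ask how little total power suffices to estimate a source with a given accuracy. When the sensors share a coherent channel, the channel adds their signals, and this can help in two ways. It provides a beamforming gain, which is largest when each sensor is weighted by its \emph{channel gain}. It also averages the measurement noise, which is done best when each sensor is weighted by its \emph{measurement precision}. The two weightings agree in a homogeneous network and generally conflict in an inhomogeneous one.

In this paper, we study the cost of this conflict for $L$ sensors observing a Gaussian source. The scaling behavior of the model was found in \cite{GV}, and uncoded transmission was proved exactly optimal for homogeneous networks in \cite{Gastpar}. Under individual power constraints, optimality was extended in \cite{BAL,TCDS} to networks whose received amplitudes are matched to their measurement qualities. For general networks, Wei et al.\ \cite{Wei} compared uncoded transmission, separate source and channel coding (SSCC), and a joint scheme (JSCC) that sends scaled quantization vectors. They found that no one of the three is always best, and they computed the high-SMNR power ratios of the three schemes for homogeneous networks. To our knowledge, the minimum power of an unmatched network has remained unknown even to first order in this regime.

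We have two objectives. The first is to find this minimum power at high SMNR. The second is to measure what the sensors lose by being unable to talk to each other. Our contributions are the following; the first three assume one channel use per source sample.

\begin{itemize}
\item For fixed $L$ and fixed gains $g_j$, as all SMNRs tend to infinity, the minimum total power over all block codes satisfies
\[
P^*=(1+o(1))P_c,\qquad P_c=\frac{\sigma_W^2}{\sum_j g_j}\cdot\frac{\sigma_S^2-D}{D-D_0},
\]
uniformly in the distortion $D\in(D_0,\sigma_S^2)$. Here $\sigma_S^2$ and $\sigma_W^2$ are the source and channel noise variances, and $D_0$ is the distortion floor set by the measurements. The value $P_c$ is the power needed by sensors that share all their data.

\item When all SMNRs are at least one, $P^*/P_c-1$ is determined up to factors depending only on $\min_j g_j/\sum_j g_j$ (Theorem~\ref{main}). The converse holds at every blocklength. It rests on a bound on mutual information by the nuclear norm of a Jacobian, with no loss in the dimension.

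\item In the high-SMNR regime of \cite{Wei}, with $D_0/D$ tending to a limit in $(0,1)$, the excess of an unmatched network has exact order $\mathrm{SMNR}^{-1/2}$. All three schemes of \cite{Wei} are then suboptimal in the leading term, and they can simultaneously be worse by any prescribed factor (Theorem~\ref{compare}).

\item At high SMNR and under the same condition on $D_0/D$, the cut-set bound is asymptotically exact for varying gains and any rational bandwidth ratio of at least one, whenever one cut dominates (Theorem~\ref{cut}).
\end{itemize}

Our codes use the hybrid digital-analog architecture of Lapidoth and Tinguely \cite{LT} and of Minero, Lim and Kim \cite{MLK}, who noted that it applies to sensor networks. What is new on the achievability side is a choice of signals that resolves the conflict above. A coarse quantization of each measurement is weighted by the channel gain, and the quantization error is weighted by the precision. We do not find the coefficient of the $\mathrm{SMNR}^{-1/2}$ term, or the exact power at finite SMNR.

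Section~\ref{model} gives the model and the cooperative benchmark. The coding scheme is analyzed in Section~\ref{hybrid}, and the converse is proved in Section~\ref{lower}. Section~\ref{asym} contains the asymptotic results, which are evaluated for a linear topology in Section~\ref{numer}.

\section{System Model}\label{model}

The source $X_0[i]$ is i.i.d.\ $\mathcal N(0,\sigma_S^2)$. Sensor $j\in\{1,\dots,L\}$, $L\ge2$, observes $X_j[i]=X_0[i]+N_j[i]$ and maps a block of $n$ measurements to a block $Y_j\in\mathbb R^n$. The fusion center estimates the source block from
\[
Z=\sum_{j=1}^L A_j+W,\qquad A_j=\sqrt{g_j}\,Y_j ,
\]
where the gains $g_j>0$ are known when the code is designed. The noises $N_j$ and $W$ are white, Gaussian, and independent of each other and of the source. We scale so that $\sigma_S^2=\sigma_W^2=1$ and write $v_j>0$ for the variance of $N_j$. Thus $1/v_j$ is the SMNR of sensor $j$. Logarithms are natural, $\bX=(X_1,\dots,X_L)$, and $\|A\|^2=\frac1n\E|A|^2$ for a random block $A$.

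The total power of a code is $\sum_j\|Y_j\|^2$, and its distortion is $\|X_0-\hat X_0\|^2$. Powers and distortions are achievable if codes meet them within every positive tolerance. Let $P^*$ be the least total power achievable with distortion $D$.

Define
\[
v=\Big(\sum_j v_j^{-1}\Big)^{-1},\qquad p_j=\frac{v}{v_j},\qquad T=\sum_jp_jX_j,\qquad D_0=\frac{v}{1+v}.
\]
The statistic $T$ has variance $1+v$. The differences $\tN_j=X_j-T$ have variances $v_j-v>0$ and are jointly independent of $(X_0,T)$. Hence $X_0\to T\to\bX$ is a Markov chain, $\E[X_0|\bX]=T/(1+v)$, and every code has distortion
\begin{equation}\label{split}
D_0+\big\|T/(1+v)-\hat X_0\big\|^2 .
\end{equation}
We take $D_0<D<1$ throughout. By the Gaussian rate-distortion bound, distortion at most $D$ requires
\begin{equation}\label{rd}
I(T;Z)\ge\frac n2\log(1+Q),\qquad Q=\frac{1-D}{D-D_0}.
\end{equation}
With $G=\sum_jg_j$, a code of total power $P$ has $\|\sum_jA_j\|^2\le GP$. This gives the standard cooperative bound
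\[
P^*\ge P_c=Q/G .
\]
Sensors that all knew $T$ would attain it by sending multiples of $T$.

Let $w$ be a probability vector with positive entries. For the total power problem it will be $w_j=g_j/G$. Put
\[
\omega=\min_jw_j,\quad \sigma^2=\max_jv_j,\quad \beta_j=w_j-p_j,\quad
\mu^2=\sum_j\beta_j^2v_j=\sum_jw_j^2v_j-v .
\]
Thus $\mu^2$ is the extra measurement noise caused by averaging with $w$ in place of $p$. Note that $\mu\le\sigma$ and $2\le L\le1/\omega$. Our bounds are stated in terms of
\begin{equation}\label{psi}
\Psi=\sigma^2+\min\{\mu,\,Q\mu^2\}.
\end{equation}

\section{Hybrid Coding Based Fusion and Its Relationship with Full Cooperation}\label{hybrid}

\subsection{A Sufficient Condition for Decoding the Quantization Vectors}

We work with letters consisting of $k$ source samples and $\ell$ channel uses; $k=\ell$ until Section~\ref{nearfar}. In each letter, sensor $j$ has an auxiliary variable
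\[
\tU_j=(U_j,\xi_j),\qquad U_j=X_j+V_j,
\]
where $V_j$ and $\xi_j$ are nondegenerate centered Gaussian vectors, independent of everything else. The component $\xi_j$ may be absent. The signal $A_j$ is a square integrable function of $(X_j,\tU_j)$. For nonempty $S\subseteq\{1,\dots,L\}$, let $\tU(S)=(\tU_j)_{j\in S}$ and define the margin
\[
M(S)=I\big(\tU(S);Z\,|\,\tU(S^c)\big)-I\big(\tU(S);\bX\,|\,\tU(S^c)\big).
\]

\begin{lemma}\label{coding}
If $M(S)>0$ for every nonempty $S$, then the received powers $\E|A_j|^2/\ell$ are achievable with distortion $\E|X_0-\E[X_0|\tU,Z]|^2/k$.
\end{lemma}
\begin{proof}
This is the $L$-sensor Gaussian form of \cite[Theorem~2]{MLK}. A direct proof is in Appendix~\ref{appA}.
\end{proof}

Suppose now that $V_j$ has covariance $I/t_j$. Write
\[
\nu_j=\frac1{v_j+1/t_j},\qquad \nu(S)=\sum_{j\in S}\nu_j,\qquad \nu=\sum_{j=1}^L\nu_j,
\]
and let $1/\phi$ be the variance per sample of $T$ given $U_1,\dots,U_L$. The variance of $X_0$ given $U(S)$ is $1/(1+\nu(S))$.

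\begin{lemma}\label{margin}
We have $0<\phi\le1+\sum_jt_j$. Suppose that $Z-\alpha T-W$ is a function of $\tU$ for some constant $\alpha$, where $T$ is padded with zeros if $\ell>k$. Then the distortion in Lemma~\ref{coding} is at most $D$ if $\phi+\alpha^2\ge1+Q$. Moreover,
\begin{equation}\label{M}
M(S)\ge h\big(Z|\tU(S^c)\big)-h(W)+\frac k2\log\frac{1+\nu(S^c)}{\phi+\alpha^2}-\frac k2\rho(S),
\end{equation}
where $\rho(S)=v(1+\nu)+\sum_{j\in S}\log(1+t_jv_j)$.
\end{lemma}
\begin{proof}
Revealing all the $\tN_j$ leaves the observations $T+V_j$, which gives the bound on $\phi$. The variance of $T$ given $(\tU,Z)$ is $1/(\phi+\alpha^2)$, and the distortion claim follows from (\ref{split}). Next,
\begin{gather*}
h(Z|\tU)=h(W)+\frac k2\log\frac{\phi+\alpha^2}{\phi},\\
I\big(\tU(S);\bX|\tU(S^c)\big)=\frac k2\log\frac{1+\nu}{1+\nu(S^c)}+\frac k2\sum_{j\in S}\log(1+t_jv_j).
\end{gather*}
The estimate $\E[X_0|U]$ has nonnegative coefficients, so its correlation with $T-X_0=\sum_jp_jN_j$ is nonnegative. Using it to estimate $T$ gives $1/\phi\le v+1/(1+\nu)$. Therefore $\log((1+\nu)/\phi)\le v(1+\nu)$, and (\ref{M}) follows.
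\end{proof}

\subsection{Achievable Transmission Powers}

Suppose that sensor $j$ sends a multiple of $w_jU_j+p_j(X_j-U_j)$. If the quantization noise is small compared with the source, this signal is close to $w_jX_0$, so the beamforming gain is nearly full. Once the $U_j$ have been decoded and removed, the fusion center is left with exactly the statistic $T$ in channel noise. If the quantization noise is also large compared with the measurement noise, decoding the $U_j$ wastes little rate. The two losses are of order $1/t_j$ and $t_j\sigma^2$, and balancing them produces a square root.

\begin{theorem}\label{ach}
If $\sigma\le1$, distortion $D$ is achievable with
\[
\|A_j\|^2\le w_j^2\,Q\,(1+C\Psi),\qquad j=1,\dots,L,
\]
where $C$ depends only on $\omega$.
\end{theorem}

\begin{proof}
All implied constants depend only on $\omega$. Put $B=\max\{\mu/\sigma,\sigma\}\le1$. We first claim that
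\begin{equation}\label{beta}
|\beta_j|\le 2B/\omega .
\end{equation}
If $v_j\ge\omega\sigma^2/2$, this follows from $\beta_j^2v_j\le\mu^2$. Otherwise the noisiest sensor $i$ has $p_i\le v_j/\sigma^2<\omega/2$. Then $B\ge\beta_i>\omega/2$, and (\ref{beta}) follows from $|\beta_j|\le1$.

\medskip\noindent\textbf{Uncoded Cases.}
The signals $A_j=ax_jX_j$ with $\sum_jx_j=1$ give distortion $D$ when
\begin{equation}\label{unc}
a^2=\frac{Q}{1+v-Q\big(\sum_jx_j^2v_j-v\big)},
\end{equation}
provided the denominator is positive. If $\sigma>1/(4L)$, take $x=p$. Then $\|A_j\|^2\le2Q$, which suffices because $\Psi>1/(16L^2)$.

If $\sigma\le1/(4L)$ and $QB\sigma\le2L$, take $x=w$. Here $Q\mu\le2L$ and $Q\mu^2\le1/2$. Hence $\|A_j\|^2\le w_j^2Q(1+\sigma^2)(1+2Q\mu^2)$, and $Q\mu^2\le2L\min\{\mu,Q\mu^2\}$.

It remains to treat $\sigma\le1/(4L)$ and $QB\sigma>2L$. In this case $B\sigma\le\Psi$, so a relative excess power of $O(B\sigma)$ is enough.

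\medskip\noindent\textbf{Hybrid Signals.}
Take scalar letters with $t_j=t$ and $\Var\xi_j=y$ for all $j$. We use two types:
\[
\text{type I: }\ t=B/\sigma,\ y=0;\qquad\qquad \text{type II: }\ t=1/\sigma,\ y=16\sigma .
\]
Both have $t\ge1$, $t\sigma^2\le\sigma\le B$ and $Lt/Q\le B/2$. Also $\rho(S)\le\bar\rho:=3Lt\sigma^2$. Let
\[
A_j=a\big[w_jU_j+mp_j(X_j-U_j)+\xi_j\big],
\]
where $a,m>0$ are defined by
\[
1+a^2=(1+Q)e^{2\bar\rho},\qquad a^2m^2=1+Q-\phi .
\]
The last expression is positive because $\phi\le1+Lt$. We have $a^2=Q(1+O(t\sigma^2))$ and $m=1+O(t\sigma^2+t/Q)=1+O(B)$. By (\ref{beta}), the numbers $b_j=w_j-mp_j$ are $O(B)$. The received signal is
\[
Z=amT+a\sum_j(b_jU_j+\xi_j)+W,
\]
so Lemma~\ref{margin} applies with $\alpha=am$ and $\phi+\alpha^2=1+Q$. The powers are
\begin{equation}\label{pow}
\E A_j^2=a^2\Big[w_j^2(1+v_j)+\frac{b_j^2}{t}+y\Big]=
\begin{cases}
w_j^2Q(1+O(B\sigma))&\text{for type I},\\
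w_j^2Q(1+O(\sigma))&\text{for type II}.
\end{cases}
\end{equation}

\medskip\noindent\textbf{Decoding Margins.}
The coefficient of $X_0$ in $Z$ is $a$, so $\Var Z\ge1+a^2$. For the full set $S$, (\ref{M}) therefore gives $2M(S)\ge\bar\rho>0$ for both types.

Let $S$ be proper and nonempty. In $\E[Z|X_0,\tU(S^c)]$ the coefficient of $X_0$ is $a\gamma_S$, where
\[
\gamma_S=m+\sum_{j\in S}b_j-mv\,\nu(S^c)=1+O(B).
\]
The $\xi_j$ are independent of the other variables, so
\[
\Var\big(Z|\tU(S^c)\big)\ge a^2\Big[\frac{\gamma_S^2}{1+\nu(S^c)}+y\Big].
\]
Since $a^2\ge Qe^{2\bar\rho}$, inequality (\ref{M}) yields
\[
2M(S)\ge\log\big[\gamma_S^2+y\,\nu(S^c)\big]-1/Q,\qquad\text{where }1/Q\le B .
\]
For type I, there is thus a constant $C_1\ge1$ such that $2M(S)\ge-C_1B$ whenever $B\le1/(3C_1)$. For type II, $\nu_j\ge1/(2\sigma)$, so $2M(S)\ge\log8-1>1$.

If $B>1/(3C_1)$, use only type II. Otherwise form one long letter from independent scalar letters, of which a rational fraction $\theta\in[2C_1B,3C_1B]$ have type II. Margins add, so in either case all margins are positive. The fraction of type II letters is $O(B)$, so by (\ref{pow}) the relative excess power is $O(B\sigma)$. Lemma~\ref{coding} completes the proof.
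\end{proof}

\section{A Matching Lower Bound on the Total Transmission Power}\label{lower}

\subsection{Mutual Information and the Nuclear Norm of the Jacobian}

A converse must allow encoders that are far from linear. At high SMNR, the sensors can beamform almost perfectly while applying a common nonlinear map to their measurements. We will show that such a map still has a large derivative on average, and that this derivative carries unwanted measurement noise into the channel. Write $\nabla H$ for the Jacobian of $H$, and $|\cdot|_*$ for the nuclear norm, the sum of the singular values.

\begin{lemma}\label{nuclear}
Let $T\sim\mathcal N(0,\tau^2I_n)$ and $W\sim\mathcal N(0,I_n)$ be independent. Let $H:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, with $\E|H(T)|^2$ and $\E|\nabla H(T)|_*$ finite. Then
\[
I\big(T;H(T)+W\big)\le7\sqrt{\big(n+\E|H(T)|^2\big)\,\tau\,\E|\nabla H(T)|_*}\;.
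\]
\end{lemma}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

\subsection{A Converse for Arbitrary Block Codes}

\begin{theorem}\label{conv}
If $\sigma\le1$, every code of any blocklength with distortion at most $D$ satisfies
\[
\sum_j\frac{\|A_j\|^2}{w_j}\ge Q\,(1+c\Psi),\qquad c=10^{-9}\omega .
\]
\end{theorem}

\begin{proof}
We may assume that the $A_j$ have finite power and mean zero. Write the left side as $Q(1+\epsilon)$, and put $A=\sum_jA_j$.

\medskip\noindent\textbf{Consequences of Low Power.}
We have
\begin{gather}
\sum_j\frac{\|A_j\|^2}{w_j}=\|A\|^2+\sum_j\frac{\|A_j-w_jA\|^2}{w_j},\label{id}\\
\frac n2\log(1+\|A\|^2)\ge I(\bX;Z)=I(T;Z)+I(\bX;Z|T).\nonumber
\end{gather}
Together with (\ref{rd}), these imply
\begin{equation}\label{three}
Q\le\|A\|^2\le Q(1+\epsilon),\qquad
\sum_j\frac{\|A_j-w_jA\|^2}{w_j}\le\epsilon Q,\qquad
I(\bX;Z|T)\le\frac{n\epsilon}2 .
\end{equation}
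The residuals $A_j-\E[A_j|X_0]$ are mutually orthogonal, since the measurements are independent given $X_0$. Let $u_j$ be their squared norms. Subtracting conditional means cannot increase the middle sum in (\ref{three}). Applying (\ref{id}) to the residuals therefore gives
\begin{equation}\label{u}
\sum_ju_j\frac{1-w_j}{w_j}\le\epsilon Q .
\end{equation}
Now $1-w_j\ge\omega$ and $\E[A|T]=\E[A|T,X_0]$. Hence
\begin{equation}\label{condvar}
\|A-\E[A|T]\|^2\le\sum_ju_j\le\epsilon Q/\omega .
\end{equation}

\medskip\noindent\textbf{The Term $\sigma^2$.}
The maximal correlation between the blocks $X_0$ and $X_j$ is $(1+v_j)^{-1/2}$ \cite{Wit}. Thus $u_j\ge\frac{v_j}{1+v_j}\|A_j\|^2\ge\frac{v_j}2\|A_j\|^2$. If $\epsilon\le\omega/4$, then (\ref{three}) gives $\|A_j\|\ge w_j\sqrt Q/2$, and (\ref{u}) gives $\epsilon\ge v_jw_j(1-w_j)/8$. So in all cases
\begin{equation}\label{floor}
\epsilon\ge\omega\sigma^2/16 .
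\end{equation}
This proves the theorem if $\mu\le\sigma^2$ or $Q\le1$, since then $\Psi\le2\sigma^2$. It also proves the theorem if $\epsilon>\omega\mu/40$. We therefore assume
\[
\mu>\sigma^2,\qquad Q>1,\qquad\epsilon\le\omega\mu/40 .
\]

\medskip\noindent\textbf{An Identity for Distributed Encoders.}
Let $\tN=\sum_j\beta_jN_j=\sum_j\beta_j\tN_j$. This block is independent of $T$. It has variance $\mu^2$ per sample and covariance $\beta_jv_j$ with $\tN_j$.

Write $A_j=f_j(X_j)$ and $F_j(x)=\E f_j(x+\tN_j)$, so that $F_j(T)=\E[A_j|T]$. The Gaussian convolution $F_j$ is smooth, and
\[
\nabla F_j(x)=\frac{\E\big[f_j(x+\tN_j)\tN_j^{\top}\big]}{v_j-v},
\]
which is integrable at $x=T$. Since $\E[\tN|\tN_j]=\beta_jv_j\tN_j/(v_j-v)$, summing over the sensors gives
\begin{equation}\label{key}
\E\big[Z\tN^{\top}\,\big|\,T\big]=\mu^2\,\nabla H(T),\qquad
H=\sum_jc_jF_j,\qquad c_j=\frac{\beta_jv_j}{\mu^2}.
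\end{equation}
From $p_jv_j=v$ and $\sum_j\beta_j=0$ we get $\sum_jc_jw_j=1$. Consequently,
\[
H(T)-\E[A|T]=\E\Big[\sum_jc_j(A_j-w_jA)\,\Big|\,T\Big].
\]
Also $\sum_jc_j^2w_j\le\sigma^2/\mu^2\le1/\mu$. By the Cauchy--Schwarz inequality, (\ref{three}), (\ref{condvar}) and orthogonality,
\begin{equation}\label{close}
\|H(T)-A\|^2\le\epsilon Q\Big(\frac1\mu+\frac1\omega\Big)\le\frac Q{20}.
\end{equation}
We now bound $J=\frac1n\E|\nabla H(T)|_*$ from both sides.

\medskip\noindent\textbf{Upper Bound on $J$.}
Let $\hat N=\E[\tN|Z,T]$. By (\ref{three}),
\[
\frac{n\epsilon}2\ge I(\tN;Z|T)\ge\frac n2\log\frac{\mu^2}{\mu^2-\|\hat N\|^2}\ge\frac{n\|\hat N\|^2}{2\mu^2}.
\]
Let $R(T)$ be the partial isometry in the polar decomposition of $\nabla H(T)$. Then (\ref{key}) gives
\[
n\mu^2J=\E\big\langle Z-\E[Z|T],R(T)\tN\big\rangle=\E\big\langle Z-\E[Z|T],R(T)\hat N\big\rangle .
\]
By the Cauchy--Schwarz inequality and (\ref{condvar}),
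\begin{equation}\label{Jup}
\mu^2J^2\le\epsilon\,(1+\epsilon Q/\omega).
\end{equation}

\medskip\noindent\textbf{Lower Bound on $J$.}
By (\ref{rd}), the entropy power of $A+W$ is at least $1+Q$. By the entropy power inequality, that of $A+\sqrt Q\,W$ is at least $2Q$. Put $b=\sqrt{2/Q}$, and let $W_1,W_2$ be independent standard Gaussian blocks. Then
\begin{align*}
\frac n2\log2&\le I(\bX;bA+W_1+W_2)\\
&\le I\big(T;bH(T)+W_1\big)+I\big(\bX;b(A-H(T))+W_2\big),
\end{align*}
because the last two observations are independent given $\bX$. By (\ref{close}), the final term is at most $n/20$. Hence $I(T;bH(T)+W_1)\ge n/4$.

From (\ref{three}) and (\ref{close}) we also have $\|bH(T)\|^2\le4$. Lemma~\ref{nuclear}, with $\tau^2=1+v\le2$, now gives $1/4\le7\sqrt{5\tau bJ}$. Thus $J\ge\sqrt Q/7840$.

\medskip
Substituting this in (\ref{Jup}), we obtain
\[
\epsilon\Big(\frac1Q+\frac\epsilon\omega\Big)\ge10^{-8}\mu^2 .
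\]
One of the two terms on the left is at least half of the right side. As $\omega\le1/2$, it follows that $\epsilon\ge10^{-8}\omega\min\{\mu,Q\mu^2\}$. With (\ref{floor}), this proves the theorem.
\end{proof}

\subsection{The Minimum Total Power}

\begin{theorem}\label{main}
Let $L\ge2$, $0<v_j\le1$, $D_0<D<1$ and $w_j=g_j/G$. With one channel use per source sample,
\[
c\,\big(\sigma^2+\min\{\mu,Q\mu^2\}\big)\ \le\ \frac{P^*}{P_c}-1\ \le\ C\,\big(\sigma^2+\min\{\mu,Q\mu^2\}\big),
\]
where $c,C>0$ depend only on $\omega=\min_jg_j/G$. In particular, $1\le P^*/P_c\le1+2C\sigma$. For fixed gains, therefore, $P^*/P_c\to1$ as $\max_jv_j\to0$, uniformly in $D$ and in the ratios of the noise variances.
\end{theorem}
\begin{proof}
A code of total power $P$ has $GP=\sum_j\|A_j\|^2/w_j$. Apply Theorems~\ref{ach} and~\ref{conv}, noting that their bounds are continuous in $D$.
\end{proof}

Individual power constraints $P_j$ are covered by the same two theorems. Take $w_j$ proportional to $\sqrt{g_jP_j}$. Then $D$ is achievable if $(\sum_j\sqrt{g_jP_j})^2\ge Q(1+C\Psi)$, and only if $(\sum_j\sqrt{g_jP_j})^2\ge Q(1+c\Psi)$.

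\section{Power Comparison for Inhomogeneous Networks: Asymptotic Results}\label{asym}

\subsection{Comparison under Fixed Gains and $\mathrm{SMNR}\to\infty$}

Fix the gains and the vector $p$, put $w_j=g_j/G$, and let $\sigma\to0$. Let $P_A$, $P_J$ and $P_S$ be the least total powers of the uncoded, JSCC and SSCC schemes of \cite{Wei}.

\begin{theorem}\label{compare}
Suppose that $D_0/D\to\lambda\in(0,1)$. Then
\[
GDP^*\to\frac1{1-\lambda},\qquad
\frac{P^*}{P_c}-1=\begin{cases}\Theta(\sigma),&w\ne p,\\ \Theta(\sigma^2),&w=p.\end{cases}
\]
Moreover, $P_A/P^*\to x_A$ and $\liminf\min\{P_J,P_S\}/P^*\ge x_J$, where $x_A$ is the positive root of
\begin{equation}\label{xA}
\sum_j\Big(\frac{\lambda}{p_j}+\frac{1-\lambda}{w_jx}\Big)^{-1}=1
\end{equation}
and
\begin{equation}\label{xJ}
x_J=\frac{1-\lambda}{\max\big\{\prod_jz_j:\ 0\le z_j\le1,\ \sum_jp_jz_j\le1-\lambda\big\}}.
\end{equation}
We always have $x_J>1$, and $x_A>1$ if and only if $w\ne p$. Already for $L=2$, $\min\{x_A,x_J\}$ is unbounded over $(w,p,\lambda)$.
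\end{theorem}

\begin{proof}
Here $Q=\Theta(\sigma^{-2})$ and $\mu/\sigma$ is constant. The claims about $P^*$ follow from Theorem~\ref{main}.

\medskip\noindent\textbf{Uncoded Scheme.}
The signals $A_j=a_jX_j$ with total power $P$ give
\[
\frac1D-1=\frac{(\sum_ja_j)^2}{\sum_ja_j^2\big(v_j+\frac{1+v_j}{g_jP}\big)}\le\sum_j\Big(v_j+\frac{1+v_j}{g_jP}\Big)^{-1},
\]
with equality for the best $a_j$; see also \cite{XCLG}. Multiply by $D$ and put $P=xP^*$. The right side tends to the left side of (\ref{xA}), which increases strictly from $0$ to $1/\lambda$ in $x$. Hence $P_A/P^*\to x_A$.

At $x=1$, each summand in (\ref{xA}) is a weighted harmonic mean of $p_j$ and $w_j$. It is at most $\lambda p_j+(1-\lambda)w_j$, with equality only when $p_j=w_j$. So $x_A>1$ exactly when $w\ne p$.

\medskip\noindent\textbf{Joint and Separate Coding.}
Both schemes choose numbers $z_j\in(0,1]$, written $2^{-2r_j}$ in \cite[Section~3]{Wei}. Their distortion $D_E\le D$ is given by $1/D_E=1+\sum_j(1-z_j)/v_j$. Their received power is at most $GP$, so their sum-rate conditions imply $(D_E\prod_jz_j)^{-1}\le1+GP$. Thus $\sum_jp_jz_j\le1-\lambda+o(1)$ and $D(1+GP)\ge\prod_jz_j^{-1}$, which gives (\ref{xJ}).

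In the chain $\prod_jz_j\le\min_jz_j\le\sum_jp_jz_j\le1-\lambda$, equality cannot hold throughout when $L\ge2$. Hence $x_J>1$.

\medskip\noindent\textbf{Unbounded Loss.}
With $y_j=p_j/(w_jx)$, equation (\ref{xA}) reads $\sum_jp_j(1-y_j)/(\lambda+(1-\lambda)y_j)=0$. So $x_A\to\sum_jp_j^2/w_j$ as $\lambda\to1$, and this limit is unbounded in $w$. Also $4p_1p_2z_1z_2\le(1-\lambda)^2$, so $x_J\ge4p_1p_2/(1-\lambda)\to\infty$.
\end{proof}

Theorem~\ref{main} also covers the larger distortions $D=(\sigma^2)^\gamma$, $0<\gamma<1$, considered in \cite{Wei}. For $w\ne p$, the relative excess has order $(\sigma^2)^{\max\{1/2,\,1-\gamma\}}$. There is thus a transition at $\gamma=1/2$. By (\ref{unc}), uncoded transmission attains this order when $\gamma\le1/2$.

\subsection{Comparison with the Cut-Set Bound under Varying Gains and Bandwidth Expansion}\label{nearfar}

We now let the gains vary arbitrarily with the noise variances. We also allow $\kappa=\ell/k\ge1$ channel uses per source sample, with power measured per channel use. For a proper subset $K$ of the sensors, possibly empty, define
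\[
s(K)=1+\sum_{j\in K}\frac1{v_j},\qquad G(K^c)=\sum_{j\notin K}g_j,\qquad
\Pi_K=\frac{(Q/s(K))^{1/\kappa}}{G(K^c)} .
\]

\begin{theorem}\label{cut}
Fix $L$ and a rational $\kappa\ge1$. Consider a sequence of networks with $\sigma\to0$ and $D_0/D\to\lambda\in(0,1)$. Suppose that one cut $K$ dominates, in the sense that $s(K)v_j\to0$ for all $j\notin K$, and $\Pi_{K'}/\Pi_K\to0$ for every other proper subset $K'$. Then $P^*/\Pi_K\to1$.
\end{theorem}

For fixed gains and fixed $p$, the hypothesis holds with $K=\emptyset$. The cooperative power is then asymptotically attained under every rational bandwidth expansion as well.

\begin{proof}
We have $Qv\to\lambda/(1-\lambda)$ and $s(K)v\to0$. Hence $q:=G(K^c)\Pi_K\to\infty$.

\medskip\noindent\textbf{Lower Bound.}
Reveal the measurements in $K$ to the fusion center. Given them, $T/(1+v)$ has variance $1/s(K)-D_0$. The argument of Section~\ref{model} gives the cut-set bound
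\[
\big(1+G(K^c)P^*\big)^\kappa\ge\frac{1/s(K)-D_0}{D-D_0}=(1+o(1))\,q^\kappa .
\]

\medskip\noindent\textbf{Signals.}
Fix $\delta>0$. Let $\Theta$ be uniform on $[0,1]^k$, and let $\xi\sim\mathcal N(0,\delta I_\ell)$ be independent of it. There is a continuous $\mathbb Z^k$-periodic map $F:\mathbb R^k\to\mathbb R^\ell$ with
\begin{equation}\label{F}
\E|F(\Theta)|^2<\ell(1+\delta),\qquad h(F(\Theta)+\xi)>h(W).
\end{equation}
To find one, approximate in $L^2$ a measurable map sending $\Theta$ to $\mathcal N(0,I_\ell)$. The second inequality survives the approximation because $h(Y+\xi)=h(\xi)+I(Y;Y+\xi)$ is weakly lower semicontinuous in the law of $Y$. Periodicity lets the decoder exploit side information, as in modulo-lattice modulation \cite{KZ}.

Every $g_j\Pi_K$ tends to infinity. Indeed, for $K'=\{j\}^c$ the number $g_j\Pi_{K'}$ is bounded away from zero, and it equals $q$ if $K'=K$. We can therefore let $\epsilon\to0$ so slowly that
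\[
\epsilon g_j\Pi_K\to\infty,\qquad \frac{s(K)}{\epsilon}\max_{j\notin K}v_j\to0,\qquad
\log\frac1\epsilon=o\Big(\log\frac{\Pi_K}{\Pi_{K'}}\Big)\quad(K'\ne K).
\]
Choose $\Delta$ with $\max_{j\notin K}v_j/\epsilon=o(\Delta^2)$ and $\Delta^2=o(1/s(K))$. For $j\notin K$, put $t_j=\epsilon/v_j$ and $w_j=g_j/G(K^c)$. For $j\in K$, put $t_j=1/(\epsilon v_j)$ and $w_j=0$. With $\xi_j\sim\mathcal N(0,\delta I_\ell)$, let
\[
A_j=\sqrt q\,w_jF(U_j/\Delta)+\sqrt{g_j\Pi_K}\,\xi_j+\sqrt{1+Q}\;p_j(X_j-U_j),
\]
where the last term is padded with zeros. This term has power $O(1/\epsilon)=o(g_j\Pi_K)$.

For $j\notin K$, $F(U_j/\Delta)-F(X_0/\Delta)\to0$ in $L^2$. Given $\tU(K)$, the Gaussian vector $X_0/\Delta$ has variance tending to infinity. Its law modulo $\mathbb Z^k$ therefore tends to that of $\Theta$, uniformly in the conditioning. It follows that the total power is at most $\Pi_K(1+(L+1)\delta+o(1))$.

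\medskip\noindent\textbf{Decoding Margins.}
Lemma~\ref{margin} applies with $\alpha^2=1+Q$, and gives distortion at most $D$. Our choices imply
\[
\phi=o(Q),\quad v(1+\nu)\to0,\quad \frac{1+\nu(K)}{s(K)}\to1,\quad 1+\nu(K')\ge\frac\epsilon2s(K').
\]
First let $S^c=K'\ne K$. Keeping only the terms $\xi_j$, $j\in S$, gives $h(Z|\tU(K'))\ge h(W)+\frac\ell2\log(\delta G(S)\Pi_K)$. By (\ref{M}),
\[
M(S)\ge\frac\ell2\log\frac{\delta\,\Pi_K}{\Pi_{K'}}-O\Big(\log\frac1\epsilon\Big)\to\infty .
\]
Now let $S^c=K$, so that $\rho(S)\to0$. Up to a function of $\tU(K)$,
\[
Z=\sqrt q\,\big(F(X_0/\Delta)+e+\xi\big),
\]
where $e\to0$ in $L^2$ and $\xi=\sum_{j\notin K}\sqrt{w_j}\,\xi_j$ is independent of $(X_0,e,\tU(K))$. The conditional law of $F(X_0/\Delta)+e$ tends weakly, in probability, to the law of $F(\Theta)$. After $\xi$ is added, its entropy is never below $h(\xi)$. By (\ref{F}) and lower semicontinuity, there is $\eta>0$ with
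\[
h(Z|\tU(K))\ge h(W)+\frac\ell2\log q+\eta-o(1).
\]
Since $q^\ell=(Q/s(K))^k$, (\ref{M}) gives $M(S)\ge\eta-o(1)$. Apply Lemma~\ref{coding}, and then let $\delta\to0$.
\end{proof}

\section{Numerical Results}\label{numer}

We evaluate Theorem~\ref{compare} on the linear topology of \cite{Wei}. The source is at position $0$ and the fusion center at position $10$. Two sensors at positions $d_1,d_2$ have $g_j\propto(10-d_j)^{-2}$ and $v_j\propto d_j^2$. The table lists rounded values of (\ref{xA}) and (\ref{xJ}). Recall that $x_A$ is the limiting ratio of the uncoded power to the minimum power, and $x_J$ bounds the same ratio from below for both JSCC and SSCC.

\begin{center}
\begin{tabular}{c|cc|cc|cc}
 &\multicolumn{2}{c|}{$\lambda=0.5$}&\multicolumn{2}{c|}{$\lambda=0.9$}&\multicolumn{2}{c}{$\lambda=0.99$}\\
$(d_1,d_2)$&$x_A$&$x_J$&$x_A$&$x_J$&$x_A$&$x_J$\\ \hline
$(4,6)$&1.41&1.70&1.65&8.52&1.69&85.2\\
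$(3,7)$&3.89&1.23&4.54&5.24&4.62&52.4\\
$(1,9)$&79.0&1.01&79.9&1.13&80.0&4.82
\end{tabular}
\end{center}

\begin{itemize}
\item The loss of the uncoded scheme grows quickly with the asymmetry. This agrees with the finding in \cite{Wei} that it is the worst of the three schemes at $(1,9)$ for small distortions.
\item Choosing the best of the three schemes does not remove the loss. At $(3,7)$ with $\lambda=0.9$, each of them asymptotically uses more than $4.5$ times the minimum power.
\end{itemize}

\appendix

\section{Proof of Lemma~\ref{coding}}\label{appA}

\begin{proof}
We code over $n$ letters, using the Poisson functional representation of \cite{LE}; see also \cite{LA}. Give each sensor an independent Poisson process of points $(u,\tau)$ with intensity $P_{\tU_j}^{\otimes n}(du)\,d\tau$, $\tau>0$. Let $r_j(u|x)$ be the likelihood ratio of the block $\tU_j$ given $X_j=x$ to its marginal law. Sensor $j$ selects the point minimizing $\tau/r_j(u|X_j)$, and forms $A_j$ letter by letter.

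By the mapping theorem for Poisson processes, the selected $u$ has exactly the prescribed conditional law, and the minimum is exponential with mean one. Given the measurements and the selected points, the remaining points form independent Poisson processes whose intensities are at most the original ones.

Choose $\eta>0$ with $(L+1)\eta<\min_SM(S)$. Put $R_j=I(X_j;\tU_j)+\eta$ and $R(S)=\sum_{j\in S}R_j$. The decoder seeks the unique tuple of points with $\tau_j\le e^{nR_j}$ for all $j$ and
\[
i_S:=\log\frac{p(u(S)\,|\,u(S^c),z)}{\prod_{j\in S}p(u_j)}>n(R(S)+\eta)\quad\text{for all nonempty }S .
\]
For the selected tuple, $i_S/n$ converges in probability to $M(S)+\sum_{j\in S}I(X_j;\tU_j)$, and $\frac1n\log r_j$ converges to $I(X_j;\tU_j)$. So this tuple passes with probability tending to one.

Under the product law of $u(S)$, $e^{i_S}$ has mean one. By Markov's inequality, the expected number of passing tuples that are wrong exactly on $S$ is at most $e^{nR(S)}e^{-n(R(S)+\eta)}=e^{-n\eta}$. The error probability therefore tends to zero.

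Let a sensor stay silent if its empirical power would exceed its target by more than a fixed tolerance. This has vanishing probability, and it enforces the power constraint on every block. The decoder applies $\E[X_0|\tU,Z]$ letter by letter and projects the result onto the ball of radius $2\sqrt{nk}$. The squared error per sample is then uniformly integrable, and it converges in probability to the stated distortion. Some realization of the Poisson processes does at least as well as the average.
\end{proof}

\section{Proof of Lemma~\ref{nuclear}}\label{appB}

The first step combines Moreau's regularization \cite{Moreau} with the classical Gaussian interpolation formula. Testing against functions of bounded Hessian was suggested by the comparison of Wasserstein and Zolotarev distances in \cite{BH}. The second step is a discrete form of stochastic localization \cite{Eldan}.

\begin{proof}
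By rescaling, assume $\tau=1$. Put $a=n+\E|H(T)|^2$ and $b=\E|\nabla H(T)|_*$.

\medskip\noindent\textbf{One Scale.}
Let $W'$ be a further independent standard Gaussian vector. We claim that
\begin{equation}\label{one}
I_1:=I\big(T+W';H(T)+W\big)\le\sqrt{ab}.
\end{equation}
Let $T^\circ$ be an independent copy of $T$, and put
\[
Y=(T+W',\,H(T)+W),\qquad Y^\circ=(T^\circ+W',\,H(T)+W).
\]
Let $f$ be the density of $Y$, and $\Lambda(y)=\log f(y)+|y|^2/2$. This is a log-Laplace transform, so it is smooth and convex. It has at most quadratic growth, and $\nabla\Lambda(Y)=\E[(T,H(T))|Y]$. In particular, $\E|\nabla\Lambda(Y)|^2\le a$. Since $\E|Y|^2=\E|Y^\circ|^2$, and cross entropy is at least entropy,
\begin{equation}\label{cross}
\E\Lambda(Y)-\E\Lambda(Y^\circ)=-h(Y)-\E\log f(Y^\circ)\ge h(Y^\circ)-h(Y)=I_1 .
\end{equation}

For $\eta>0$, let $\Lambda_\eta(y)=\min_x\{\Lambda(x)+|x-y|^2/(2\eta)\}$. This function is convex with a $1/\eta$-Lipschitz gradient \cite{Moreau}. Bounding $\Lambda$ below by its tangent plane at $y$ gives
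\begin{equation}\label{env}
\Lambda-\tfrac\eta2|\nabla\Lambda|^2\le\Lambda_\eta\le\Lambda .
\end{equation}
The smooth function $\Gamma(x_1,x_2)=\E\Lambda_\eta(x_1+W',x_2+W)$ has Hessian between $0$ and $I/\eta$. Its off-diagonal block $\Gamma_{12}$ therefore has operator norm at most $1/(2\eta)$.

Let $T_r=rT+\sqrt{1-r^2}\,T^\circ$. For $0<r<1$, differentiate and integrate by parts in $T$ and in $T^\circ$. This is valid because $\nabla\Gamma$ is Lipschitz and $a,b$ are finite. The two terms containing $\tr\Gamma_{11}$ cancel, leaving
\[
\frac{d}{dr}\E\,\Gamma(T_r,H(T))=\E\tr\big[\Gamma_{12}(T_r,H(T))\,\nabla H(T)\big]\le\frac{b}{2\eta}.
\]
Hence $\E\Lambda_\eta(Y)-\E\Lambda_\eta(Y^\circ)\le b/(2\eta)$. With (\ref{cross}) and (\ref{env}), this gives $I_1\le\eta a/2+b/(2\eta)$. Optimizing over $\eta$ proves (\ref{one}).

\medskip\noindent\textbf{All Scales.}
Put $T^{(0)}=T$. With fresh standard Gaussian vectors $W_i$, define
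\[
O_i=T^{(i)}+W_i,\qquad T^{(i+1)}=\sqrt2\,\big(T^{(i)}-O_i/2\big).
\]
By induction, $T^{(i)}$ is standard Gaussian and independent of $\mathcal F_i=(O_0,\dots,O_{i-1})$. Moreover, $T=m_i+2^{-i/2}T^{(i)}$, where $m_i$ is a function of $\mathcal F_i$.

Conditionally on $\mathcal F_i$, apply (\ref{one}) to the map $x\mapsto H(m_i+2^{-i/2}x)$. Averaging with the Cauchy--Schwarz inequality gives
\[
I\big(O_i;H(T)+W\,|\,\mathcal F_i\big)\le2^{-i/4}\sqrt{ab}.
\]
By the chain rule, for every $i$,
\[
I\big(m_i;H(T)+W\big)\le\frac{\sqrt{ab}}{1-2^{-1/4}}\le7\sqrt{ab}.
\]
Since $m_i\to T$ in $L^2$, lower semicontinuity of mutual information completes the proof.
\end{proof}

\end{document}
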